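\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}

\newcommand{\tbif}{~~\textbf{if}~~}
\newcommand{\tbprev}{\textbf{prev}~}
\newcommand{\lang}{D2C\xspace}
\newcommand{\s}{\mathcal{M}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\mathtt{#1}}

\begin{document}
\title{Capturing Boundedness of Declarative Distributed Systems with One Bit per Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Capturing boundedness of DDSs}
\institute{}
\maketitle

\begin{abstract}
Verification of Declarative Distributed Systems (DDSs) usually assumes bounded states and channels, an undecidable condition. We capture it by a decidable class of programs, for perfect, lossy, and unordered channels (autonomous inputs, if any, are assumed bounded). These programs are bounded on every network. Conversely, every bounded DDS is bisimilar to its translation into the class, which tags each message with one bit, provided that a long enough list containing the node names is added to the initial database. Without the extra bit no such translation exists. The underlying protocol applies to arbitrary asynchronous message-passing systems over these channels.
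\end{abstract}

\section{Introduction}
In a Declarative Distributed System (DDS), the nodes of a network run a common Datalog-like program, written in the language \lang, and exchange relational facts over asynchronous channels. Verification is undecidable in general, and the known general positive results assume that the system is \emph{bounded}, i.e., that its databases and channels never exceed some size \cite{CML18,CDLM21}. This assumption is itself undecidable \cite{BCDDM13,BZ83}.

Di Cosmo \cite{DiCosmo21} proposed two ways around this difficulty. The first is to leave the channels unbounded and restrict the arity of messages. Over unordered channels, this makes sometimes termination (reachability of empty channels) decidable for propositional messages \cite{DiCosmo21}, and coverability-like properties decidable for unary ones \cite{ACDM24}. However, binary messages are already undecidable \cite{ACDM24}, and so is reachability in the Petri net counterpart of unary messages \cite{Danieli26}. The second way was left open: find a \emph{syntactic fragment of \lang that captures boundedness}, so that all its programs are bounded and every bounded DDS can be specified in it.

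The obstacle lies in the channels. A node can inspect its own database and stop when it grows too large, as in the blocking of action theories \cite{DLP16}. It cannot see how many of its messages are still in transit. The receiver may never answer, and a channel may be bounded only because of feedback that travels through other nodes along changing routes. Adding acknowledgements would change the runs under analysis. For a single DDS, one could hard-wire its network together with a proof of boundedness, but that presupposes the verification task. We therefore ask for a translation of \emph{programs} that is told nothing about the topology.

We give such a translation (Theorem~\ref{thm:main}). Its core is a protocol, the \emph{$k$-meter}, that runs beside an arbitrary message-passing system. It adds one bit to each message, sends no messages of its own, never delays a step, and may halt a node. With the meter, no system ever has more than $k^{46}$ messages in transit. Yet, if the system never has more than $k$ messages in transit and its nodes have identifiers in $\{1,\dots,k\}$, then no node is ever halted (Theorem~\ref{thm:meter}). This holds for all $k$ above an absolute constant, over perfect, lossy, and unordered channels. Over perfect and lossy channels we also give a one-bit protocol, with no parameter and no identifiers, whose local counters are bounded if and only if the channels are (Theorem~\ref{thm:counters}). Finally, the extra bit cannot be removed (Theorem~\ref{thm:zero}).

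The closest earlier work is the bounded time-stamping protocol of Mukund, Narayan Kumar, and Sohoni \cite{MNS03}, which lets a sender detect that a channel may be full. It enforces the bound exactly, whereas we lose a polynomial. On the other hand, it assumes perfect channels, and its tags grow with the bound and with the number of nodes. Static conditions for boundedness, based on acyclicity \cite{BCDDM13}, linear inequalities \cite{LMW04}, or capabilities passed with messages \cite{TM08}, are sufficient but not necessary. Our result shows that, for Communicating Finite State Machines (CFSMs) over perfect or unordered channels, a linear conservation law becomes necessary as well, once finite local memory and one bit per message may be added (Corollary~\ref{cor:cfsm}).

We borrow several ideas: credit that travels with messages \cite{Mattern89}, the alternating bit \cite{BSW69}, local balancing of queues \cite{AL93}, the analysis of cut-balanced systems through sums of extreme values \cite{HT13}, and short histories of labels \cite{AADDPT15}.

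Section~\ref{sec:prel} recalls DDSs and boundedness. Section~\ref{sec:main} builds the protocols and the fragment, and then proves the lower bound. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prel}
\subsection{Declarative Distributed Systems}
We follow \cite{DiCosmo21}. A \emph{network} $\net$ is a finite undirected graph on a set $V$ of nodes, with a self-loop at each node. Every ordered pair of adjacent nodes is a \emph{channel}. We write $n$ for the number of nodes and $m$ for the number of channels. All channels have the same type: \emph{perfect} (a queue), \emph{lossy} (a queue that may drop a message when it is sent), or \emph{unordered} (a multiset).

A DDS $\tup{\net,\prog,D_0}$ consists of a network, a \lang program with its input, state, and transport signatures, and an initial state-DB common to all nodes. In addition, each node stores its own name and those of its neighbors. A message is a transport fact, and each self-loop initially holds the message $\rel{start}$. In one step, a node consumes a message, evaluates $\prog$, replaces its state-DB, and sends the derived transport facts in non-deterministic order. Its input-DB is empty (\emph{closed} policy), arbitrary at each step (\emph{interactive}), or fixed at startup (\emph{autonomous}). We assume, as the decidable cases in \cite{DiCosmo21} do, that the autonomous policy comes with a bound on the number of constants in the input. This is a restriction on the environment rather than on the program.

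A program is a set of safe rules
\[
H \tbif L_1,\dots,L_i,\ \tbprev L_{i+1},\dots,L_j,\ C
\]
with stratified negation. The head is a state or transport atom, the literals after $\textbf{prev}$ refer to the previous state-DB, and $C$ consists of inequalities. A transport atom has a label $@Y$, which denotes the sender in a body and the addressee in a head. A body may contain one atom $\rel{choice}(X,Y)$, which selects a maximal set of applicable instances of the rule that satisfies the dependency $X\to Y$ \cite{SZ90}.

\paragraph{Systems.}
Most of our arguments ignore how nodes compute. A \emph{system} is a network whose nodes have arbitrary sets of local states and whose channels are initially empty. A \emph{step} of a node consumes at most one message, changes the local state, and sends a finite \emph{batch} of messages on each outgoing channel. The available steps depend only on the local state, the consumed message, and its sender. CFSMs are systems. So is a DDS (one system per input, in the autonomous case), if we record a pending $\rel{start}$ in the local state and do not count it as a message.

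We split each step into \emph{events}: first the reception, then the sends, one at a time and batch by batch. A \emph{moment} is a point between events. A \emph{period} is a sequence of consecutive events, and its moments include both ends. Lost messages count as sent.

\paragraph{Boundedness.}
A system is \emph{$B$-channel-bounded}, for $B\ge1$, if each reachable configuration has at most $B$ messages in all channels together. Then the same holds at every moment, and no step sends more than $B$ messages. A DDS is \emph{$b$-state-bounded} if each reachable state-DB mentions at most $b$ constants. It is \emph{bounded} if both properties hold for some $B$ and $b$.

The \emph{input width} of a bounded interactive DDS is the least $s$ such that each step from a reachable configuration can be taken with an input that mentions at most $s$ constants. It is finite: up to a renaming of the constants that are neither node names nor in $\prog$, there are finitely many combinations of old state-DB, consumed message, new state-DB, and sent messages. Under the other policies we put $s=0$.

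Suppose that $\s'$ is like $\s$, except that its nodes have additional memory and its messages may carry \emph{tags}. We call $\s'$ a \emph{faithful extension} of $\s$ if erasing this memory and the tags maps
\begin{enumerate}
\item the initial configuration of $\s'$ to that of $\s$, and
\item for each reachable configuration $c$ of $\s'$ and each node $v$, the successors of $c$ by a step of $v$ onto the successors of the image of $c$ by a step of $v$.
\end{enumerate}
Thus erasure is a bisimulation that preserves the original databases and channel contents. In particular, it preserves sometimes termination and all branching-time properties of those data.

\begin{example}\label{ex:ping}
For $i,j\in\{1,2\}$, the network $\net_{ij}$ has nodes $p,q,p',q',z$ and, besides the self-loops, the edges $pq$, $pp'$, $qq'$, $pz$. It also has the edge $p'z$ if $i=2$, and the edge $q'z$ if $j=2$. Consider a closed-input program with propositional messages that behaves as follows.
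\begin{itemize}
\item On $\rel{start}$, node $p'$ sends $p$ its \emph{mode}: $\rel{two}$ if $z$ is a neighbor of $p'$, and $\rel{one}$ otherwise. Node $q'$ does the same for $q$.
\item On its mode, and on each $\rel{pong}$, node $p$ sends pings to $q$. In mode two it sends both $\rel{ping}_1$ and $\rel{ping}_2$. In mode one it sends one of them, alternately, beginning with $\rel{ping}_1$.
\item Node $q$ discards pings until it has its mode. Then it answers with a $\rel{pong}$ every ping (mode one) or every second ping (mode two).
\end{itemize}
For every channel type, the DDS is $4$-channel-bounded on $\net_{11}$ and $\net_{22}$. On $\net_{21}$ the pings pile up.
\end{example}

\section{Metered DDSs and CFSMs}\label{sec:main}
A \emph{budget of size $k$} is a strict linear order on $k$ constants, stored in a new state relation $\rel{less}$. The other relations that our translation introduces are reserved, i.e., they do not occur in initial DBs. Throughout, $k_0$ is a sufficiently large absolute constant.

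\begin{theorem}\label{thm:main}
Fix a channel type and an input policy. There is a polynomial-time translation $\prog\mapsto\prog^\bullet$ of \lang programs, whose image is recognizable in polynomial time, that replaces each transport relation other than $\rel{start}$ by two tagged copies of the same arity and has the following properties.
\begin{enumerate}
\item For every network $\net$ and initial DB $E$, the DDS $\tup{\net,\prog^\bullet,E}$ is bounded. The bounds are polynomial in the sizes of $\prog$, $\net$, and $E$ and, under the autonomous policy, in the input bound.
\item Let $\s=\tup{\net,\prog,D_0}$ be $b$-state-bounded and $B$-channel-bounded, with input width $s$ and transport arities at most $\alpha$. Then $\tup{\net,\prog^\bullet,D_0\cup K}$ is a faithful extension of $\s$ for every budget $K$ that contains the node names and has size $k\ge\max\{k_0,\ s,\ n+b+(\alpha+1)B\}$.
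\end{enumerate}
\end{theorem}

We call the programs $\prog^\bullet$ \emph{metered}. Their nodes run into debt by sending and are repaid by receiving, so a limit on the debts gives a limit on the channels. The difficulty is the converse. A bounded system may send more messages in one direction than in the other forever, as on $\net_{22}$, so the price of a message has to adapt to the traffic.

\paragraph{Balance across cuts.}
Boundedness constrains the traffic of every single run.

\begin{lemma}\label{lem:cut}
Consider a run of a $B$-channel-bounded system.
\begin{enumerate}
\item[(a)] Let $S\subseteq V$. If during a period the nodes of $S$ receive $\rho$ messages from $V\setminus S$, then during that period they send at most $B(\rho+1)$ messages to $V\setminus S$.
\item[(b)] On a perfect or lossy channel, list the messages in queue order. At every moment, at most $B$ messages have been sent after the last received one (at most $B$ in all, if none was received). Hence, of any $B$ consecutive messages that precede a received one, at least one is received.
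\end{enumerate}
\end{lemma}
\begin{proof}
(a) Splitting the period at the $\rho$ receptions, we may assume $\rho=0$. Stop the run after the last step that meets the period. Delete the steps of nodes outside $S$ that begin in the period, and cancel the losses of the messages sent from $S$ to $V\setminus S$ in the period. The remaining steps that begin in the period read only from channels inside $S$, which are unaffected. So the result is a run. At its end, all messages sent from $S$ to $V\setminus S$ in the period are in transit.

(b) Stop the run at the given moment, completing the current step if there is one, and cancel the losses of the messages in question. They stand behind the last received message, so the result is a run in which they are all in transit. For the second claim, apply the first just before each reception. \qed
\end{proof}

The next lemma reduces a bound on debts to the case in which one fixed set of nodes is deeper in debt than all the others. For $d\colon V\to\mathbb Z$, write $d(S)=\sum_{u\in S}d(u)$. Given a sequence $d_0,d_1,\dots$, a nonempty set $S\subseteq V$ is \emph{$g$-separated} on $[t,t']$ if there is an integer \emph{threshold} $a\ge g$ such that, throughout $[t,t']$, the values are at least $a$ on $S$ and at most $a-g$ outside $S$.

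\begin{lemma}\label{lem:gap}
Let $g,\sigma\ge1$ be integers. Suppose that $d_0=0$, that consecutive functions differ at no more than one node and by at most $\sigma$, and that $d_{t'}(S)\le d_t(S)+\sigma$ whenever $S$ is $g$-separated on $[t,t']$. Then all values are at most $n(g+6\sigma)$.
\end{lemma}
\begin{proof}
Let $H=g+6\sigma$, $a_j=(n+1-j)H$, and $\theta_j=a_1+\dots+a_j$, with $\theta_0=0$. We show that $d_t(S)\le\theta_{|S|}$ for all $t$ and $S$. Singletons then give the claim.

Let $T$ be the first time at which this fails, say for a set $S$ of size $j\ge1$. Let $t_0<T$ be the last time with $d_{t_0}(S)\le\theta_j-3\sigma$. It exists because $d_0=0$, and $t_0+1\le T-1$. For $t_0<t<T$, $u\in S$, and $v\notin S$,
\begin{align*}
d_t(u)&=d_t(S)-d_t(S\setminus\{u\})>\theta_j-3\sigma-\theta_{j-1}=a_j-3\sigma,\\
d_t(v)&=d_t(S\cup\{v\})-d_t(S)<\theta_{j+1}-\theta_j+3\sigma=a_j-3\sigma-g.
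\end{align*}
Since $a_j-3\sigma\ge g$, the set $S$ is $g$-separated on $[t_0+1,T-1]$. Therefore $d_T(S)\le d_{t_0}(S)+3\sigma\le\theta_j$, a contradiction. \qed
\end{proof}

\paragraph{Local counters over perfect and lossy networks.}
We first apply the two lemmas to a protocol that has no parameter. Each node $v$ keeps an integer \emph{debt} $d(v)$, initially $0$. It divides the messages that it sends on a channel into \emph{phases}. The messages of a phase have the same tag, and successive phases have tags $1,0,1,\dots$. There are two rules.
\begin{itemize}
\item A nonempty batch \emph{opens} a new phase if it is the first on its channel or if the current phase already has at least $2^{d(v)}$ messages. Then $d(v)$ grows by one. Otherwise the batch joins the current phase.
\item A node \emph{notices} a phase when it receives a message whose tag differs from the last tag received on that channel (initially $0$). Then its debt drops by one.
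\end{itemize}
Since a batch has a single tag, the order of its messages is irrelevant.

\begin{theorem}\label{thm:counters}
A system over perfect or lossy channels is channel-bounded if and only if the debts and phase lengths of this protocol are bounded over all runs. If it is $B$-channel-bounded, every debt is at most $O(n(m+\log B))$.
\end{theorem}
\begin{proof}
Let $o(e)$ be the number of phases opened minus the number noticed on the channel $e$. Only the first received message of a phase can cause it to be noticed. Hence $o(e)\ge0$, and the messages in transit on $e$ belong to its last $o(e)+1$ phases. Moreover, $\sum_e o(e)=d(V)$. So, if debts are at most $Z$ and phase lengths at most $\Lambda$, at most $(nZ+m)\Lambda$ messages are in transit.

Conversely, let the system be $B$-channel-bounded. Put $\sigma=2m+1$ and $Z=n(g+6\sigma)$, where $g$ is the least positive integer with
\[
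2^g\ge(B+1)^2\bigl(1+m+n(Z+1)\bigr).
\]
As $n\le m$, we have $g=O(\log(2mB))$ and $Z=O(n(m+\log B))$. Suppose that a debt exceeds $Z$, and stop the run at the first such moment. Then $\sum_e o(e)\le n(Z+1)$ throughout. Let $S$ be $g$-separated during a period, with threshold $a$. We bound the growth of $d(S)$ over three kinds of channel.

\emph{Inside $S$.} Let $j\ge2$ phases be opened on such a channel during the period. All but the last have at least $2^a\ge B$ messages. By Lemma~\ref{lem:cut}(b), when the last is opened, a message of each of the other $j-1$ has been received. So at least $j-2$ phases are noticed during the period. Thus each of these channels contributes at most $2$.

\emph{Into $S$.} Let $\rho$ messages be received, and $N$ phases be noticed, on these channels during the period. Their contribution is $-N$. At most $B$ of the $\rho$ messages were sent before the period. During the period, a phase gains at most $2^{a-g}-1+B\le B2^{a-g}$ messages. A phase that contains one of the $\rho$ messages either had a message received before the period (at most one phase per channel), or is noticed during the period, or stays unnoticed (at most $n(Z+1)$ phases in all). Hence
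\[
\rho\le B+B2^{a-g}\bigl(m+N+n(Z+1)\bigr).
\]

\emph{Out of $S$.} Each phase opened during the period, except the last on each channel, has at least $2^a$ messages. By Lemma~\ref{lem:cut}(a) and the choice of $g$, the number of these non-final phases is at most $2^{-a}B(\rho+1)\le 1+N$.

Altogether, $d(S)$ grows by at most $2m+(1+N)-N=\sigma$. By Lemma~\ref{lem:gap}, no debt exceeds $Z$, a contradiction. Finally, debts are at least $-nZ$ because $d(V)\ge0$, and a phase has at most $2^Z+B$ messages. \qed
\end{proof}

This protocol relies on the order of messages, and the channel bound that it certifies is exponential in the debts. We now remove both drawbacks.

\paragraph{The meter.}
Fix $k\ge k_0$ and put
\[
W=k^7,\qquad L=k^3,\qquad \beta=k^{15},\qquad R=k^{23}.
\]
We have not optimized the exponents. Below, $O(\cdot)$ hides absolute constants, and $k_0$ is large enough for the finitely many comparisons that we make. Some or all nodes have distinct \emph{identifiers} in $\{1,\dots,k\}$, known to themselves and to their neighbors.

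Again each node $v$ keeps a debt $d(v)$, initially $0$, and divides the messages on each outgoing channel into phases, numbered from $0$. A phase is opened when its first message is sent, and the sender's debt then grows by the \emph{price} of the phase. Each phase now transmits one bit and is either \emph{short} or \emph{long}. All phases have roughly the same price, so long ones are much cheaper per message. We use one of two codes.
\begin{description}
\item[Additive code] (perfect and unordered channels). A \emph{block} is a sequence of $k^2$ messages with the same tag. The short phase for the bit $c$ is a block of $1$s followed by a block of $c$s. The long phase continues with blocks of $0$s up to a total of $k^5$ messages. A message is \emph{worth} $1$ if its tag is $0$, and $k^5$ if its tag is $1$. The price of a phase is the worth of all its messages, and a reception lowers the receiver's debt by the worth of the message. The receiver cuts the arriving messages into groups of $k^2$ and takes the majority tag of each group. It repeatedly skips $0$s, reads a $1$, and \emph{decodes} the next group as a bit.
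\item[Alternating code] (lossy channels). Phases have tags $1,0,1,\dots$ and are noticed as before. The \emph{nominal length} for the bit $0$ or $1$ is respectively $k$ or $k^3$ if the phase is short, and $k^5$ or $k^7$ if it is long. A batch opens a new phase if it is the first, or if the current phase has reached its nominal length. The price is $W$, and noticing a phase lowers the receiver's debt by $W$. At that point the receiver decodes the previous phase, if any, from the number of messages received in it: a number in $[x/k,\,x+k)$ indicates the nominal length $x$. It counts only up to $2W$, and decodes other numbers as $0$.
\end{description}

The transmitted bits serve to tell each sender about the debt of its receiver. When $w$ decodes bit number $i$ on the channel $e=(v,w)$, it \emph{issues} the \emph{report} number $i$ for $e$. The report consists of the \emph{color} $\lfloor i/R\rfloor\bmod R$, the \emph{serial} $i\bmod R$, and the \emph{value} $d(w)$. The number $i$ itself is used only in the analysis.

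For each pair $e$ of identifiers, every node keeps a \emph{table}, which is a list of at most $3k^2$ reports of distinct colors, initially empty. A node \emph{accepts} a report that is \emph{offered} to it unless the table contains one of the same color with at least the same serial. On acceptance it deletes the entry of that color, if any, puts the report at the front, and truncates the list to $3k^2$ entries. An issued report is offered to its issuer.

The bits on a channel are grouped into \emph{frames} of $L$ bits. The sender fixes a frame when it opens the frame's first phase, and writes into it the front report of each of its tables. This takes $O(k^2\log k)\le L$ bits. As soon as the last bit is decoded, these reports are offered to the receiver. Until then the frame is \emph{pending}. Ill-formed frames are ignored. Issuing and offering count as events of their own, placed between the reception and the sends of a step.

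Two rules complete the \emph{$k$-meter}.
\begin{itemize}
\item A phase opened by $v$ on $e$ is long if the table of $v$ for $e$ has a front report whose value is less than $d(v)$. Otherwise it is short.
\item A node \emph{halts} instead of performing a step if it or an addressee has no identifier, if the step sends more than $k$ messages, or if $|d(v)|$ would exceed $k^{44}$ during the step. That step and all later steps of the node only discard the incoming message. Its debt stays as it was before that step.
\end{itemize}
The meter may process the sends of a step in any order that keeps batches together. It uses $O(k^4\log k)\le k^5$ bits of memory per node, and time polynomial in $k$ per step.

\begin{theorem}\label{thm:meter}
Let $k\ge k_0$, and let the channels be perfect, lossy, or unordered.
\begin{enumerate}
\item Every system equipped with the $k$-meter is $k^{46}$-channel-bounded, even if nodes may also halt for other reasons.
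\item If a system is $k$-channel-bounded and all its nodes have identifiers, then the $k$-meter never halts a node, and the metered system is a faithful extension of the original one.
\end{enumerate}
\end{theorem}

We need three lemmas. Let $o(e)$ now be the total price paid on $e$, minus the total by which receptions on $e$ have lowered the receiver's debt. Thus $\sum_e o(e)=d(V)$. We call a run \emph{regular} if the system satisfies the hypotheses of part~2 and no node has halted. A regular run may end inside a step, and its last event may take a debt out of range. Its network has at most $k$ nodes and $k^2$ channels.

\begin{lemma}\label{lem:code}
Both codes have the following properties.
\begin{enumerate}
\item[(a)] The price of a phase is between $W$ and $3W$. A phase has at most $2W$ messages, and at most $2k^3$ if it is short. A completed phase has at least $k$ messages, and at least $k^5$ if it is long.
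\item[(b)] In every run, $o(e)\ge0$ and $e$ holds at most $2o(e)+2W$ messages.
\item[(c)] In a regular run, $o(e)\le4W$, and the bits are decoded correctly and in order. Bit $i$ is decoded after phase $i$ is opened and before phase $i+2$ is opened.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definitions, as batches have at most $k$ messages.

(b) In the additive code, each message in transit has been paid for, has not been credited, and is worth at least $1$. In the alternating code, as in Theorem~\ref{thm:counters}, $o(e)\ge0$ and the messages in transit lie in the last $o(e)/W+1$ phases.

(c) Consider the additive code. When $j$ messages have been received, at most $j+k$ have been sent. So the set of the first $j$ received and the set of the first $j$ sent differ by at most $k$ elements each way, and their numbers of $1$s differ by at most $k$. Hence the number of $1$s in a group differs by at most $2k<k^2/2$ from that in the corresponding block, and every majority is correct. When phase $i+2$ is opened, more than $k$ messages have been sent after phase $i$, so all groups of phase $i$ are complete. Finally, $o(e)$ is the worth of the unsent part of the current phase and of the messages in transit, which is at most $3W+k\cdot k^5\le4W$.

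Consider the alternating code. By (a) and Lemma~\ref{lem:cut}(b), when a phase is opened, a message of each earlier phase has been received. So each earlier phase has been noticed, exactly once. This gives $o(e)\le W$ and the timing claim. By the same lemma, a decoded phase of nominal length $x$ has at least $x/k$ and fewer than $x+k$ received messages. These ranges are disjoint for $x=k,k^3,k^5,k^7$. \qed
\end{proof}

Colors are reused, so an obsolete report can wait at an idle node and later displace a fresh one. The next lemma shows that this is rare. In a regular run, call phase $i$ of $e=(v,w)$ \emph{well advised} if $i\ge\beta$ and, when the phase is opened, the table of $v$ for $e$ has a front report whose number is at least $i-\beta$.

\begin{lemma}\label{lem:advice}
In a regular run, of any $x$ consecutive phases of a channel, at most $x/k^4+k^{27}$ are not well advised.
\end{lemma}
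\begin{proof}
Fix $e=(v,w)$ and consider only reports and tables for $e$. By Lemma~\ref{lem:code}(c), at most $2k^2$ frames are pending at any moment. \emph{Epoch} $j$ is the period that begins when report $jR$ is issued and ends just before report $(j+1)R$ is issued, or with the run. All reports issued in it have the color $j\bmod R$. The epoch is \emph{clean} if, just before it, this color occurs in no table and in no pending frame.

\emph{Most epochs are clean.} Any $R$ consecutive epochs have distinct colors. So the color of an unclean one among them was already present before the first of them. Thus at most $k\cdot3k^2+2k^2\le4k^3$ of them are unclean.

\emph{An epoch has few disturbances.} Call a report \emph{old} if, just before the epoch, it is at the front of a table or in a pending frame. There are at most $k+2k^2<3k^2$ old reports. By induction on events, every report offered during the epoch is old or was issued in the epoch. So at most $3k^2$ colors are offered. The entries in front of a report accepted during the epoch were accepted later, and they have distinct colors other than its own. Hence that report is not lost by truncation during the epoch, and it can only be replaced by one of the same color with a larger serial. It follows that each node accepts each old report at most once in the epoch. We call such an acceptance a \emph{disturbance}. There are at most $3k^3$ of them.

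\emph{Without disturbances, reports arrive in time.} Let $J$ be the period from the opening of phase $i-\beta$ to that of phase $i$. Suppose that $J$ lies in a clean epoch and contains no disturbance. We claim that phase $i$ is well advised.

Call a report \emph{recent} if its number is at least $i-\beta$, and a node \emph{informed} if its front report is recent. Every report accepted during $J$ has the color of the epoch. By cleanliness, all reports of this color that are present during $J$ were issued in the epoch, so their serials are ordered like their numbers. Hence, during $J$, a node that accepts a recent report stays informed, and an uninformed node accepts any recent report offered to it. Node $w$ becomes informed when it issues report $i-\beta$. This happens in $J$, before phase $i-\beta+2$ is opened.

Suppose that $v$ is still uninformed at the end of $J$. Split the rest of $J$, at the events that inform a node, into at most $k$ periods. In each of them the set $I$ of informed nodes is constant, with $w\in I$ and $v\notin I$. In such a period at most $2L$ phases are opened on any channel from $I$ to $V\setminus I$. Otherwise, by Lemma~\ref{lem:code}(c), some frame would be both fixed and offered within the period, and would inform its receiver. So $V\setminus I$ receives at most $k+k^2(2L+1)\cdot2W=O(k^{12})$ messages from $I$ in the period. By Lemma~\ref{lem:cut}(a), it sends $O(k^{13})$ messages to $I$. Over all these periods, $O(k^{14})$ messages are sent on $e$. But at least $\beta-2=k^{15}-2$ phases of $e$ are opened in them. This contradiction proves the claim.

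\emph{Counting.} Assign phase $i$ to epoch $\lfloor i/R\rfloor$. If $i\bmod R\ge\beta+2$, then the period $J$ of phase $i$ lies in that epoch, by Lemma~\ref{lem:code}(c). A disturbance lies in $J$ for at most $\beta$ values of $i$. So at most $\beta+2+3k^3\beta=O(k^{18})$ phases assigned to a clean epoch (or to one that has not begun) fail to be well advised. Any $x$ consecutive phases are assigned to at most $y=x/R+2$ consecutive epochs, of which at most $4k^3(y/R+1)$ are unclean. The number of failures is therefore at most
\[
O(k^{18})\,y+4k^3(y+R)=O(k^{-5})\,x+O(k^{26})\le x/k^4+k^{27},
\]
as required. \qed
\end{proof}

\begin{lemma}\label{lem:solvent}
In a regular run, $|d(v)|\le7k^{43}$ for every node at every moment.
\end{lemma}
\begin{proof}
Let $S$ be $1$-separated during a period. Let $x$ phases be opened during the period on channels into $S$, and $y$ on channels out of $S$. Call one of these phases \emph{exceptional} if it is not well advised, or if it is among the first $\beta$ opened on its channel during the period. By Lemma~\ref{lem:advice}, summed over at most $k^2$ channels, at most $x/k^4+k^{30}$ of the incoming phases and at most $y/k^4+k^{30}$ of the outgoing phases are exceptional.

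The length of any other phase is chosen from a report issued during the period. Since $S$ is separated, such a phase is short if it goes into $S$, and long if it goes out of $S$.

Let $\rho$ be the number of messages that $S$ receives from outside during the period. Each of them was in transit at the start, or belongs to a phase that was open at the start, or belongs to one of the $x$ phases. By Lemma~\ref{lem:code}(a),
\[
\rho\le k+2Wk^2+2k^3x+2W(x/k^4+k^{30})=4k^3x+O(k^{37}).
\]
All but at most $k^2$ of the $y$ outgoing phases are completed during the period. So the number of messages that $S$ sends outside is at least
\[
k^5\,(y-y/k^4-k^{30}-k^2)\ge k^5y/2-O(k^{35}).
\]
By Lemma~\ref{lem:cut}(a), this number is at most $k(\rho+1)$. Hence $y\le 8x/k+O(k^{33})$.

We now use $0\le o(e)\le4W$. A channel inside $S$ adds at most $4W$ to $d(S)$. A channel into $S$ lowers $d(S)$ by at least the price paid on it during the period, minus $4W$. The channels out of $S$ add at most $3Wy$. As $k\ge24$, the growth of $d(S)$ is at most
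\[
3Wy-Wx+4Wk^2\le O(k^{40})\le k^{41}.
\]
An event changes at most one debt, by at most $3W$. So Lemma~\ref{lem:gap}, with $g=1$ and $\sigma=k^{41}$, gives $d(v)\le7k^{42}$. Since $d(V)\ge0$, also $d(v)\ge-7k^{43}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:meter}]
(1) Only the nodes with identifiers have nonzero debts, and only the channels between them are used. By Lemma~\ref{lem:code}(b), the number of messages in transit is at most $2d(V)+2Wk^2\le2k^{45}+2k^9\le k^{46}$.

(2) Consider the first halting step of a run. Under the hypotheses, its only possible cause is that some $|d(v)|$ would exceed $k^{44}$. Carrying out the step up to that event gives a regular run that contradicts Lemma~\ref{lem:solvent}. So no node halts. Until it halts a node, the meter only attaches tags and updates its own memory. Hence the extension is faithful. \qed
\end{proof}

Call a CFSM \emph{conservative} if its local states can be given nonnegative weights, and its messages positive weights, so that every transition preserves the total weight. This is a linear condition on single transitions, and it implies channel-boundedness. Up to one bit per message, the converse holds too.

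\begin{corollary}\label{cor:cfsm}
A CFSM over perfect or unordered channels is channel-bounded if and only if it has a faithful extension with one-bit tags that is a conservative CFSM. Two message weights suffice, and the total weight is polynomial in the number of nodes and the channel bound.
\end{corollary}
\begin{proof}
A faithful extension has the same channel sizes, which gives one direction. For the other, let $B$ be the bound, take $k=\max\{k_0,n,B\}$, and assign identifiers. Add the $k$-meter and delete the halting transitions, which are never taken. Weigh a message by its worth. Weigh a local state of $v$ by $k^{44}-d(v)$ plus the worth of the unsent parts of its open phases. Opening a phase, sending, and receiving all preserve the total, which is $nk^{44}$. \qed
\end{proof}

\paragraph{Translation into \lang.}
It remains to express the meter by rules and to bound the states. The number $k$ is read from the budget, so $\prog^\bullet$ does not depend on it.

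\begin{proof}[of Theorem~\ref{thm:main}]
The program $\prog^\bullet$ copies $\rel{less}$ from the previous state-DB. From it, it defines the set $\rel{slot}$ of its $k$ constants and the relations $\rel{first}$, $\rel{last}$, and $\rel{next}$. It derives a flag $\rel{on}$ if $\rel{less}$ is a strict linear order with $k\ge k_0$ and the flag $\rel{halted}$ is absent from the previous state-DB. If $\rel{on}$ fails, it derives $\rel{halted}$. These are first-order definitions. All other rules have $\rel{on}$ in their bodies and form four stages, evaluated in order.

\emph{Stage 1: sampling the input.} Under the interactive policy, for each input relation $\rel{r}$ and each position $i$ we add
\[
\rel{got}_{\rel{r},i}(J,X_i)\tbif \rel{slot}(J),\ \rel{r}(\bar X),\ \rel{choice}(J,X_i).
\]
The \emph{sample} consists of the input facts all of whose arguments occur as second components of $\rel{got}$ facts. It mentions at most $k$ constants per rule, and an input with at most $k$ constants can be sampled entirely. Under the other policies, the sample is the whole input.

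\emph{Stage 2: running $\prog$.} We include the rules of $\prog$ with three changes. They read the sample in place of the input. They read the incoming message, without its tag, from auxiliary state relations. They derive a state fact $\rel{out}_{\rel{t}}(\bar X,Y)$ in place of a head $\rel{t}(\bar X)@Y$. From now on we consider only the $\rel{out}$ facts in which $Y$ is a neighbor or the node itself.

\emph{Stage 3: counting constants.} Let $\rel{dom}$ collect the constants in the new state relations of $\prog$ and in the $\rel{out}$ facts. We enumerate them by choice, as in \cite{GPSZ91}:
\[
\begin{array}{@{}r@{}l@{}}
\rel{rest}(J,X)\tbif&\rel{first}(J),\ \rel{dom}(X).\\
\rel{pick}(J,X)\tbif&\rel{rest}(J,X),\ \rel{choice}(J,X).\\
\rel{rest}(J',X)\tbif&\rel{next}(J,J'),\ \rel{rest}(J,X),\ \rel{pick}(J,Y),\ X\ne Y.\\
\rel{halted}\tbif&\rel{last}(J),\ \rel{rest}(J,X),\ \rel{pick}(J,Y),\ X\ne Y.
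\end{array}
\]
Each slot in turn picks one of the remaining constants, if there is one. So, whatever the choices, this stage derives $\rel{halted}$ exactly when $|\rel{dom}|>k$. Otherwise $\rel{pick}$ is a bijection from an initial segment of the slots onto $\rel{dom}$.

\emph{Stage 4: metering.} The identifier of a node is the position of its name in $\rel{less}$, if it occurs there. The memory of the meter is a $5$-ary relation on slots, with the empty relation encoding the initial memory. Through $\rel{pick}$, each outgoing message is coded by a tuple of slots. The meter's step maps its old memory, the node's identifier, the sender and tag of the incoming message, and the coded outgoing messages with their addressees to a new memory, a halting verdict, and a tag for each code. Missing identifiers are detected by a first-order test. The rest is a polynomial-time query on a structure whose domain is the ordered set of slots.

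Every polynomial-time query on finite structures with a successor relation and first and last elements is expressible in Datalog with negation on extensional relations \cite{Papa85,AHV95}. We include such a program. It derives $\rel{halted}$ according to the verdict, and derives $\rel{tag}^c_{\rel{t}}(\bar J,Y)$ if the message with code $\bar J$ and addressee $Y$ gets the tag $c\in\{0,1\}$. The standard simulation of a Turing machine by rules produces this program in time polynomial in the size of the transport signature. The only rules of $\prog^\bullet$ with transport heads are
\[
\rel{t}^c(\bar X)@Y\tbif\rel{tag}^c_{\rel{t}}(\bar J,Y),\ \rel{pick}(J_1,X_1),\dots,\rel{pick}(J_\ell,X_\ell),\ \neg\rel{halted},
\]
where $\ell$ is the arity of $\rel{t}$.

The resulting program is safe and stratified. To test whether a given program is metered, read $\prog$ off its Stage~2, translate it, and compare.

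(1) If $\rel{less}$ is not a budget of size at least $k_0$, no message is ever sent. Otherwise all sends go through the $k$-meter, and Theorem~\ref{thm:meter}(1) bounds the channels. A new state-DB mentions only slots, node names, and constants of the program, of the sample, of the incoming message, and of the previous state relations of $\prog$. The latter are read only if $\rel{on}$ holds. In that case they are the initial ones, or they have passed Stage~3 and mention at most $k$ constants. This gives the state bound.

(2) Stage~2 performs a step of $\s$, because under the interactive policy the sample is itself an admissible input. Conversely, every step of $\s$ from a reachable configuration can be taken with an input that is sampled entirely, because $k\ge s$. In every such step $|\rel{dom}|\le b+\alpha B+n\le k$, so Stage~3 never halts the node. All nodes have identifiers and $B\le k$, so Theorem~\ref{thm:meter}(2) applies. \qed
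\end{proof}

Metered programs can thus be verified without any semantic assumption on the program.

\begin{corollary}\label{cor:pspace}
For a fixed metered program, sometimes termination is decidable in space polynomial in the sizes of the network and the initial DB and, under the autonomous policy, in the input bound.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(1), reachable configurations have polynomial size, up to a renaming of the constants that come from inputs. An autonomous input can be guessed once. An interactive input can be shrunk, without changing the step, to the sample and one witness for each $\rel{got}$ fact. So we can guess a run step by step in polynomial space, and Savitch's theorem applies. \qed
\end{proof}

\paragraph{Impossibility without tags.}
No translation that keeps the transport signature satisfies both parts of Theorem~\ref{thm:main}, even if it is not computable and the budget may be arbitrarily large.

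\begin{theorem}\label{thm:zero}
Fix any channel type, and let $\prog$ be the program of Example~\ref{ex:ping}. Let $\mathcal Q$ be a closed-input program with the same transport signature, and let $E$ be an initial DB. If $\tup{\net_{ii},\mathcal Q,E}$ is a faithful extension without tags of $\tup{\net_{ii},\prog,\emptyset}$ for $i=1,2$, then $\tup{\net_{21},\mathcal Q,E}$ is not channel-bounded.
\end{theorem}
\begin{proof}
On each of $\net_{11}$ and $\net_{22}$, consider the following infinite run of $\prog$ without losses. First $p,q,p',q'$ consume $\rel{start}$. Then $q$ and $p$ consume their modes. Then $p$ and $q$ exchange messages forever, with the pings sent and received in the order $\rel{ping}_1,\rel{ping}_2,\rel{ping}_1,\dots$. Node $z$ never moves. By faithfulness, both runs lift to runs of $\mathcal Q$ whose steps have the same effects on the channels.

In $\net_{21}$, the nodes $p$ and $p'$ have the same initial state-DBs as in $\net_{22}$, and $q$ and $q'$ have the same as in $\net_{11}$. So each of these nodes can repeat its steps from the corresponding lifted run, as long as it is given the same messages. Let them do so. Node $p$ gets the mode $\rel{two}$ and sends two pings, and $q$ gets the mode $\rel{one}$. From then on, $q$ consumes the next ping and sends a $\rel{pong}$, and $p$ consumes it and sends $\rel{ping}_1,\rel{ping}_2$. Both nodes see exactly the messages of their lifted runs. Each round leaves one more ping in transit. \qed
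\end{proof}

\section{Conclusions}\label{sec:conc}
Metered programs form a decidable fragment of \lang that captures boundedness, up to one tag bit per message and a budget in the initial DB. This answers the question of \cite{DiCosmo21} for all three channel types and for messages of any arity, and the tag bit is necessary. The undecidability of boundedness has moved into the choice of the budget: every budget gives a bounded DDS, but one that is too small may change its behavior.

Three questions remain. The exponent in Theorem~\ref{thm:meter} is large, and we do not know the smallest overhead that one bit allows. We also do not know whether Theorem~\ref{thm:counters} has an analogue over unordered channels. Finally, a meter that bounds only the messages with data, and leaves the propositional ones free, would combine our fragment with the decidable case of \cite{DiCosmo21}.

\end{document}
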